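\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Global Directional Convergence of Two-layer ReLU Networks\\ of Any Width under Spherically Symmetric Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-layer ReLU networks with fixed output signs, trained on the population logistic loss with spherically symmetric inputs and halfspace labels. Lin and Zhang (2021) considered two hidden nodes and a restricted family of planar initializations, and their bound concerns only one of the nodes. We prove that every node converges in direction, at every width and from every initialization, under gradient flow and under gradient descent with bounded learning rates of any size. For two nodes we find the exact rate for every spherically symmetric distribution with finite variance. For standard Gaussian inputs it is $\exp(-(\frac{3\cdot 2^{1/3}}{4\pi}+o(1))t^{2/3})$. For larger widths, under a small-ball condition satisfied by Gaussian and uniform inputs, the loss is $\Theta(t^{-1/3})$ and all angles decay polynomially. With three or more nodes, no rate faster than polynomial holds for all initializations. We also determine the exact rate for linear networks of every depth.
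\end{abstract}

\section{Introduction}
When a neural network is trained with the logistic loss on separable data, its weights diverge, and what it learns is determined by their direction. For homogeneous networks on a finite sample, this direction converges to a KKT point of a margin problem once the loss is small \cite{lyuli,jt20}. Such results leave open whether a given initialization reaches small loss and which direction is selected. They also need a positive margin, which a continuous distribution typically lacks.

Lin and Zhang \cite{lz} proposed a zero-margin model in which the whole trajectory can be studied: the inputs are spherically symmetric and the label is $\mathrm{sgn}(\bv^\top\x)$. They bounded the angle to $\bv$ by $e^{-\Omega(\sqrt t)}$ for a linear predictor, and by $e^{-\Omega(t)}$ for deep linear networks (see also \cite{lsz}). Their main non-linear result, \cite[Theorem 6]{lz}, concerns the ReLU network $\sigma(\w_1^\top\x)-\sigma(\w_2^\top\x)$. It assumes that $\w_1(0),\w_2(0),\bv$ are coplanar, with the two weights on opposite sides of the line $\mathbb R\bv$. It states that at each time at least one weight is within angle $e^{-\Omega(\sqrt t)}$ of its target. The version for gradient descent also assumes that no iterate crosses that line. Convergence of both weights and the other initializations were left open, and wider networks were not treated.

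In this paper we remove all of these restrictions. Our contributions are the following.
\begin{itemize}
\item Section \ref{sec:linear} treats linear networks of depth $N$. The logarithm of the angle is asymptotic to an explicit multiple of $-t^{2N/(N+2)}$.
\item Section \ref{sec:wide} contains our main result, Theorem \ref{thm:wide}. At any width, in any dimension and from any initialization, every ReLU node converges in direction to $\bv$ or $-\bv$, according to its output sign, at a polynomial rate. Each node has norm $\Theta(t^{1/3})$ and the loss is $\Theta(t^{-1/3})$.
\item Section \ref{sec:two} returns to two nodes. Under the distributional assumption of \cite{lz} alone, both angles decay faster than $e^{-K\sqrt t}$ for every $K$, and we identify the exponent asymptotically.
\item Section \ref{sec:lower} gives lower bounds. A third node can already slow the convergence to a polynomial rate, and the waiting time in our theorems has the right order in the initial norm. We also show that the explicit bound of \cite[Theorem 6]{lz} fails for some large initializations, so our proofs do not use it.
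\end{itemize}

\subsection{Related Work}
We restrict the discussion to results on linear targets and to the sources of our techniques.

\paragraph{Two-layer Networks with a Linear Teacher.}
For leaky ReLU networks with a fixed second layer, small loss or classification error is known at any width \cite{brutzkus,frei,sarussi}. Results on the alignment of individual nodes need more. Sarussi et al.\ \cite{sarussi} derive alignment from a condition on the trajectory, and their experiments on finite samples show no clustering from large initializations. Lyu et al.\ \cite{lyu21} prove it for leaky ReLU on symmetric finite data from small initialization. For ReLU regression of a linear target with Gaussian inputs, Tinaz et al.\ \cite{tinaz} treat two nodes and Tsikouras et al.\ \cite{tsikouras} treat every width. These two papers train both layers on finite samples, which we do not, but they start from small weights. In their problem, non-aligned exact fits are stationary from width four on \cite{tsikouras}, so alignment from every initialization is false. Nguyen et al.\ \cite{nguyen} analyze two ReLU nodes with large learning rates on one-dimensional data. Xu and Du \cite{xudu} found that extra nodes slow the learning of a single neuron under the square loss, and Proposition \ref{prop:lower}(1) is an analogue for classification.

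\paragraph{Zero Margin and Proof Techniques.}
For one-layer softmax models, the growth $t^{1/3}$ of the norm and the decay $t^{-1/3}$ of the loss were derived by Liu et al.\ \cite{liu} and K\"uhn et al.\ \cite{kuhn}. In the linear case our addition is the exact angular rate at each depth. Lemma \ref{lem:comp} combines three known ideas: the reference direction of \cite{brutzkus}, convexity with frozen activations as in \cite{jtpoly}, and a shift of the reference point to absorb large steps as in \cite{wu}. The symmetry behind Proposition \ref{prop:grad}(1) is used in \cite{lyu21,tsikouras}, and the angle equation in the proof of Theorem \ref{thm:linear} is from \cite{lz}. The main new step is Lemma \ref{lem:drift}, which controls the components orthogonal to $\bv$ without assuming that activation patterns stabilize.

\section{Preliminaries}\label{sec:pre}
Let $\x\sim\mathcal D$ in $\mathbb R^d$ with $d\ge2$, let $\bv$ be a unit vector, and put $s=\bv^\top\x$ and $y=\mathrm{sgn}(s)$. A predictor $\phi$ with parameters $\w$ is trained on
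\[ L(\w)=\E\,\ell(y\phi(\x)),\qquad \ell(z)=\ln(1+e^{-z}). \]
We write both gradient methods as one equation,
\begin{equation}\label{eq:dyn}
\dot\w(t)=-\nabla L(\w(t^-))\quad\text{for almost every }t\ge0,\qquad 0\le t-t^-\le\eta_+ .
\end{equation}
\begin{itemize}
\item \textbf{Gradient flow}: here $t^-=t$ and $\eta_+=0$. Our results hold for every locally absolutely continuous solution.
\item \textbf{Gradient descent}: the learning rates satisfy $0<\eta_n\le\eta_+$ and $\sum_n\eta_n=\infty$, where $\eta_+$ is any finite number. We place the $n$th iterate at time $t_n=\sum_{k<n}\eta_k$, interpolate linearly, and set $t^-=t_n$ on $[t_n,t_{n+1})$.
\end{itemize}
We call $t$ an \emph{update time} if $t^-=t$.

\begin{assume}\label{as:sym}
$\mathcal D$ is invariant under orthogonal maps, $\E\|\x\|^2<\infty$, and $P(\x=\mathbf 0)=0$.
\end{assume}
This is the setting of \cite{lz}, since an atom at the origin only rescales the gradient. Let $R=\sqrt{x_1^2+x_2^2}$. Some results need the following small-ball condition.
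\begin{assume}\label{as:ball}
There is $\kappa_0$ such that $P(R\le r)\le\kappa_0r^2$ for all $r>0$.
\end{assume}
It holds for Gaussians, and for uniform distributions on spheres and balls, in every dimension $d\ge2$.

\paragraph{Notation.} We use Euclidean norms for vectors and tuples of vectors, and the operator norm for matrices. We write $\overline\w=\w/\|\w\|$, and $\theta(\cdot,\cdot)$ for the angle between two vectors. For functions, $f\sim g$ means $f/g\to1$. Set
\[ c_0=\E R,\qquad c_{-1}=\E R^{-1},\qquad c_*=\tfrac14\E|x_1|=\frac{c_0}{2\pi},\qquad b_0=1+\|\w(0)\|+\eta_+, \]
\[ h(z)=\ln\big(2\cosh(z/2)\big),\qquad \psi(r)=\frac12\,\E\frac{|x_1|}{1+e^{r|x_1|}} . \]
Then $\ell(z)=h(z)-z/2$ and $h'(z)=\frac12\tanh(z/2)$. The function $h''$ is positive, decreases in $|z|$, and is at most $\min\{1/4,e^{-|z|}\}$. Spherical symmetry gives
\begin{equation}\label{eq:lin}
\E[y\x]=4c_*\bv,\qquad \E[h'(\w^\top\x)\x]=2\big(c_*-\psi(\|\w\|)\big)\overline\w .
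\end{equation}
The letter $C$ denotes a constant that depends only on $\mathcal D$ and the width, and may change from line to line. A constant $C_K$ may also depend on $K$. The symbols $O,o,\Theta$ may hide dependence on the trajectory.

\begin{prop}\label{prop:scalar}
Under Assumption \ref{as:sym}, the following hold for $r,r'>0$.
\begin{enumerate}
\item $\psi$ is positive, decreasing and Lipschitz. Also $r\psi(r)\le1$, $r\psi(r)\to0$ as $r\to\infty$, and $\psi(r)\ge1/(Cr^2)$ for $r\ge1$.
\item $\E[\|\x\|^ke^{-r|x_1|}]\le C/r$ for $k=1,2$.
\item If Assumption \ref{as:ball} also holds, then $c_{-1}<\infty$ and
\[ \E e^{-r|x_1|}\le\frac{c_{-1}}r,\qquad \E e^{-r|x_1|-r'|x_2|}\le\frac{4\kappa_0}{rr'},\qquad \lim_{r\to\infty}r^2\psi(r)=\frac{\pi c_{-1}}{12}. \]
\end{enumerate}
\end{prop}

\section{Shallow and Deep Linear Networks}\label{sec:linear}
We start with $\phi(\x)=W_N\cdots W_1\x=\w_e^\top\x$, where the time scales are easiest to see. The proofs are in Appendix \ref{app:linear}. Let $L^1$ be the loss of a linear predictor. By \cite[Claim 2]{arora}, gradient flow from a balanced initialization, meaning $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ for all $j<N$, satisfies
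\begin{equation}\label{eq:e2e}
\dot\w_e=-\|\w_e\|^{2-2/N}\big(I+(N-1)\overline\w_e\overline\w_e^\top\big)\nabla L^1(\w_e).
\end{equation}

\begin{thm}\label{thm:linear}
Under Assumptions \ref{as:sym} and \ref{as:ball}, let $N\ge1$ and let $\w_e$ solve \eqref{eq:e2e} with $\w_e(0)\notin\mathbb R\bv$. Then
\[ \|\w_e(t)\|\sim\Big(\frac{(N+2)\pi c_{-1}}{6}\,t\Big)^{\frac N{N+2}},\qquad
\ln\frac1{\theta(\w_e(t),\bv)}\sim\frac{3c_0}{N\pi^2c_{-1}}\,\|\w_e(t)\|^2 . \]
\end{thm}

\begin{remark}
For $N=1$ the exponent has order $t^{2/3}$, compared with $\sqrt t$ in \cite[Theorem 1]{lz}. For $N\ge3$ the convergence is superlinear, whereas \cite[Theorem 5]{lz} and \cite{lsz} guarantee a linear rate.
\end{remark}

\section{Two-layer ReLU Networks of Any Width}\label{sec:wide}
We now consider
\[ \phi(\x)=\sum_{j=1}^ma_j\sigma(\w_j^\top\x),\qquad \sigma(z)=\max\{z,0\}, \]
with fixed $a_j\in\{-1,1\}$. We assume throughout that both signs occur, since otherwise $\phi$ has constant sign. The convention $\sigma'(0)=1/2$ matters only when a node is exactly zero. Define
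\[ \bu_j=a_j\w_j=\alpha_j\bv+\bp_j\quad\text{with }\bp_j\perp\bv,\qquad \theta_j=\theta(\bu_j,\bv), \]
\[ \chi_j(\x)=\sigma'(\w_j^\top\x),\qquad \nu=\sum_j\chi_j,\qquad g=\frac1{1+e^{y\phi}},\qquad \G_j(\bu)=\E[gy\chi_j\x]. \]
Symbols without an index denote $m$-tuples, and $\V=(\bv,\dots,\bv)$. Then $\phi=\sum_j\chi_j\bu_j^\top\x$, and \eqref{eq:dyn} becomes $\dot\bu=\G(\bu^-)$ with $\bu^-=\bu(t^-)$. Our goal is to show $\theta_j\to0$ for all $j$. The proofs are in Appendix \ref{app:wide}.

\begin{prop}\label{prop:grad}
Under Assumption \ref{as:sym}:
\begin{enumerate}
\item $\G_j=c_*\bv-\E[h'(\phi)\chi_j\x]$.
\item $\bv^\top\G_j>0$, $\|\G_j\|\le c_0$, and $\|\G_j\|^2\le4c_0\bv^\top\G_j$. In particular, each $\alpha_j(t)$ is strictly increasing.
\item $\G$ is locally Lipschitz where no node vanishes. For $\alpha>0$, it is $(C/\alpha)$-Lipschitz on $\{\min_j\alpha_j\ge\alpha\}$.
\end{enumerate}
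\end{prop}

Inputs that activate no node contribute nothing to the gradient. We therefore first bound the loss on the other inputs, $L^\circ=\E[\ell(y\phi)\one_{\{\nu>0\}}]$.

\begin{lemma}\label{lem:comp}
Under Assumption \ref{as:sym}, let $\lambda\ge0$ and $\bu^*=(2\lambda+4c_0\eta_+)\V$. For all $T\ge0$,
\[ \|\bu(T)-\bu^*\|^2+2\int_0^TL^\circ(\bu^-)\,dt\le\|\bu(0)-\bu^*\|^2+2T\,\E\,\ell(\lambda|s|). \]
\end{lemma}

The next lemma shows that small $L^\circ$ forces every node to grow. It also shows that a large inactive region forces fast growth, which Lemma \ref{lem:comp} will rule out.

\begin{lemma}\label{lem:slice}
Under Assumption \ref{as:sym}, let $\Lambda\ge\max\{1,\sum_j\|\bu_j\|\}$ and $K\ge1$.
\begin{enumerate}
\item $L\ge1/(C\Lambda)$ and $\|\sum_j\bp_j\|^2\le C\Lambda L^\circ$.
\item If $L^\circ\le K/\Lambda$, then $\bv^\top\G_j\ge1/(C_K\Lambda^2)$ for every $j$.
\item If $\min_j\alpha_j\ge\Lambda/K$, then $P(\nu=0)\le C_K\Lambda\sum_j\bv^\top\G_j$.
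\end{enumerate}
\end{lemma}

These lemmas determine the order of the loss, but small loss does not imply alignment. From width four on, the network can equal a multiple of $\bv^\top\x$ while the $\bp_j$ are large and cancel. The following estimate shows that such components cannot keep up with the $\alpha_j$.

\begin{lemma}\label{lem:drift}
Under Assumptions \ref{as:sym} and \ref{as:ball}, suppose $\min_j\alpha_j\ge\alpha>0$. For every $\epsilon\in(0,1]$,
\[ \langle\bp,\G\rangle\le C\epsilon^{-\mu}\|\G\|+\frac{C\epsilon}{\alpha},\qquad \mu=\frac{3^m-1}2 . \]
If all $\bp_j$ are multiples of one vector, the same holds with $\mu=1$.
\end{lemma}

\begin{thm}\label{thm:wide}
Under Assumptions \ref{as:sym} and \ref{as:ball}, there is $C=C(m,\mathcal D)$ with the following property. For gradient flow or gradient descent from any initialization, for all $t\ge Cb_0^3$ and all $j$:
\begin{enumerate}
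\item $t^{1/3}/C\le\alpha_j(t)\le\|\w_j(t)\|\le Ct^{1/3}$ and $t^{-1/3}/C\le L(\w(t))\le Ct^{-1/3}$.
\item $\theta\big(\sum_ka_k\w_k(t),\bv\big)\le Ct^{-1/3}$.
\item With $\gamma=1/(3^{m+1}+3)$,
\[ \theta\big(\w_j(t),a_j\bv\big)\le C\big(b_0t^{-1/3}+t^{-\gamma}\big). \]
If the nodes stay in a plane containing $\bv$, in particular if $d=2$, this holds with $\gamma=1/12$ for every $m$.
\end{enumerate}
\end{thm}

\begin{remark}
The orders in part 1 are exact. We do not claim that $\gamma$ is optimal, although Proposition \ref{prop:lower}(2) shows that no exponent above $1/3$ is possible in general.
\end{remark}

\section{Exact Rate for Two Hidden Nodes}\label{sec:two}
We now take $m=2$ and $(a_1,a_2)=(1,-1)$, which is the network of \cite{lz}. Instead of following each angle, we follow
\[ \bq=\bu_1-\bu_2=\w_1+\w_2\qquad\text{and}\qquad \beta=\theta(\bu_1,\bu_2). \]
The labels cancel from the equation for $\bq$, and this equation is dissipative in every configuration. The proofs are in Appendix \ref{app:two}.

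\begin{lemma}\label{lem:pair}
Under Assumption \ref{as:sym}, let $\bu_1,\bu_2\ne\mathbf 0$ and $r=\|\bu_1\|$. There is a positive semidefinite matrix $H=H(\bu)$ such that:
\begin{enumerate}
\item $\G_1-\G_2=-H\bq$ and $\|H\|+\|H\bq\|\le C/\min_i\|\bu_i\|$. Moreover $\|H\|\to0$ uniformly as $\max_i\|\bu_i\|\to\infty$.
\item $\G_i=c_*\bv-\big(c_*-\psi(\|\bu_i\|)\big)\overline\bu_i+\mathcal E_i$, where $\|\mathcal E_i\|\le C\beta^2\max_k\|\bu_k\|$.
\item If $r\ge K\ge1$ and
\begin{equation}\label{eq:K}
1/K\le\|\bu_2\|/\|\bu_1\|\le K,\qquad \|\bu_1\|\beta\le K,
\end{equation}
then $\beta\le C_K\big(\sqrt{\bq^\top H\bq/r}+\|\bq\|/r^2\big)$.
\end{enumerate}
\end{lemma}

By part 2, each node moves like a linear predictor at half speed, up to the interaction $\mathcal E_i$. Part 3 lets us bound the accumulated interaction by the decrease of $\|\bq\|^2$.

\begin{lemma}\label{lem:contract}
Under Assumption \ref{as:sym}, for each $K\ge1$ there is $C_K$ with the following property. Let $t_0$ be an update time with $\min_i\alpha_i(t_0)\ge C_K(1+\eta_+)$, and suppose \eqref{eq:K} holds for all $t\ge t_0$. Put $\Delta=\|\bq(t_0)\|$, $r(t)=\|\bu_1(t^-)\|$ and $\tau(t)=\int_{t_0}^tr^{-1}$. Then either $\bp$ vanishes on $[t_0,\infty)$, or it has no zero there and
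\[ \Big|\ln\frac{\|\bp(t)\|}{\|\bp(t_0)\|}+c_*\tau(t)\Big|\le C_K\Delta\sqrt{\tau(t)}+C_K(1+\Delta+\eta_+)\int_{t_0}^tr^{-2}. \]
\end{lemma}

\begin{thm}\label{thm:two}
Let $\vartheta(t)=\max\{\theta(\w_1(t),\bv),\theta(\w_2(t),-\bv)\}$, and let $\rho$ solve $\dot\rho=\psi(\rho)$ with $\rho(0)=1$. Consider gradient flow or gradient descent from any initialization.
\begin{enumerate}
\item Under Assumption \ref{as:sym}, $\|\w_1(t)\|\sim\|\w_2(t)\|\sim\rho(t)$. Either $\vartheta(t)=0$ for all large $t$, or
\[ \ln\frac1{\vartheta(t)}\sim I(t):=\frac{c_0}{2\pi}\int_0^t\frac{dz}{\rho(z)} . \]
Moreover $I(t)/\sqrt t\to\infty$.
\item If Assumption \ref{as:ball} also holds, then
\[ I(t)\sim\frac{3c_0}{4\pi}\Big(\frac4{\pi c_{-1}}\Big)^{1/3}t^{2/3}, \]
and there is $C=C(\mathcal D)$ such that $\vartheta(t)\le\exp(-t^{2/3}/C)$ for all $t\ge Cb_0^3$.
\end{enumerate}
\end{thm}

\begin{remark}
For the standard Gaussian, $c_0=c_{-1}=\sqrt{\pi/2}$, which gives the constant in the abstract. Under gradient flow, exact alignment in finite time is impossible if $\alpha_1(0)$, $\alpha_2(0)$ and $\vartheta(0)$ are positive. Indeed, each $\G_i$ is parallel to $\bv$ when $\bp=\mathbf 0$, so Proposition \ref{prop:grad}(3) gives $\|\dot\bp\|=O(\|\bp\|)$. The rate is therefore attained on an open set of initializations.
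\end{remark}

\section{Lower Bounds}\label{sec:lower}
The following examples show what cannot be improved. They are proved in Appendix \ref{app:lower}.

\begin{prop}\label{prop:lower}
Under Assumptions \ref{as:sym} and \ref{as:ball}, gradient flow has the following properties. In parts 3 and 4 the network is that of Section \ref{sec:two}, and $\lambda$ is sufficiently large.
\begin{enumerate}
\item For every $m\ge3$, some initialization gives $\max_j\theta_j(t)\ge1/(Ct)$ for all $t\ge1$.
\item If $m\ge4$ and $\sum_ja_j=0$, some initialization gives $\max_j\theta_j(t)=\Theta(t^{-1/3})$.
\item If $\w_1(0)=2\lambda\bv$ and $\w_2(0)=\lambda\bv$, then $\theta_2(t)=\pi$ for $t\le\lambda^3/C$.
\item Let $d=2$, $\bv=(1,0)^\top$, $\w_1(0)=\lambda(1,1)^\top$ and $\w_2(0)=-\lambda(1,2)^\top$. Then $\min_i\theta_i(t)\ge1/C$ for some $t\in[\lambda^{3/2}/2,\lambda^{3/2}]$.
\end{enumerate}
\end{prop}

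\begin{remark}
Part 1 shows that the rate of Theorem \ref{thm:two} is special to two nodes. Part 3 shows that a waiting time of order $\|\w(0)\|^3$ is necessary.

The initialization in part 4 satisfies the hypotheses of \cite[Theorem 6]{lz}. In our notation, that statement gives $\max_i\cos\theta_i(t)\ge1-2/(1+e^{J})$, where
\[ J=\frac{2c_0}{0.6\pi}\Big(\sqrt{0.6t+\|\w(0)\|^2}-\|\w(0)\|\Big) \]
up to an additive term that depends only on the initial angles. At the time in part 4, $J$ has order $\sqrt\lambda$, so the stated inequality fails for large $\lambda$. The argument in \cite{lz} needs the weights to stay on opposite sides of $\mathbb R\bv$, and here they do not. Its qualitative conclusion, an eventual rate $e^{-\Omega(\sqrt t)}$, is true by Theorem \ref{thm:two}.
\end{remark}

\section{Conclusion}
We have shown that, with spherically symmetric inputs and zero margin, gradient methods align every node of a two-layer ReLU network with the teacher. Neither small initial weights nor small learning rates are needed. We obtained exact angular rates for two nodes and for linear networks, and the exact order of the loss at every width. The optimal angular exponent for three or more nodes remains open, including whether it is bounded below independently of the width when $d\ge3$. Our proofs also do not cover a trained second layer or finite samples.

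\appendix
\section{Missing Proofs in Sections \ref{sec:pre} and \ref{sec:linear}}\label{app:linear}

\begin{proof}[Proof of Proposition \ref{prop:scalar}]
The polar angle of $(x_1,x_2)$ is uniform and independent of $R$. Hence
\begin{equation}\label{eq:arc}
P(|x_1|\le zR\mid R)\le z,\qquad \E[e^{-r|x_1|}\mid R]\le\frac1{rR}.
\end{equation}

(1) Positivity and monotonicity are clear, and $|\psi'|\le\E x_1^2$. On $[0,\infty)$ the function $z/(1+e^z)$ is at most $1$ and tends to $0$, which gives both claims on $r\psi(r)$. For $r\ge1$,
\[ \psi(r)\ge\frac12\,\E\frac{|x_1|\one_{\{|x_1|\le R/r\}}}{1+e^R}\ge\frac1{Cr^2}. \]

(3) Integration by parts gives
\[ \E[R^{-1}\one_{\{R\le r\}}]=\frac{P(R\le r)}r+\int_0^r\frac{P(R\le z)}{z^2}\,dz\le2\kappa_0r . \]
So $c_{-1}<\infty$, and the first bound follows from \eqref{eq:arc}. For $a\le b$,
\[ P(|x_1|\le a,\ |x_2|\le b)\le a\,\E[R^{-1}\one_{\{R\le2b\}}]\le4\kappa_0ab . \]
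By symmetry the final bound also holds for $a>b$. Integrating it against $rr'e^{-ra-r'b}\,da\,db$ proves the second bound. Finally,
\[ r^2\psi(r)=\E\Big[\frac1{\pi R}\int_0^{rR}\frac z{1+e^z}\,\frac{dz}{\sqrt{1-z^2/(rR)^2}}\Big]. \]
The inner integral is bounded uniformly in $rR$ and tends to $\int_0^\infty z(1+e^z)^{-1}dz=\pi^2/12$. Dominated convergence gives the limit.

(2) The vector $\overline\x$ is uniform on the sphere, is independent of $\|\x\|$, and satisfies Assumption \ref{as:ball}. Conditioning on $\|\x\|$ and applying (3) to $\overline\x$ gives the bound $C\,\E\|\x\|^{k-1}/r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Write $r=\|\w_e\|$ and $\theta=\theta(\w_e,\bv)$. By \eqref{eq:lin}, $-\nabla L^1=2c_*(\bv-\overline\w_e)+2\psi(r)\overline\w_e$. In the time $d\tau=r^{1-2/N}dt$, equation \eqref{eq:e2e} gives
\[ \frac{d\theta}{d\tau}=-2c_*\sin\theta,\qquad \frac{d\ln r}{d\tau}=2N\big(\psi(r)-c_*(1-\cos\theta)\big). \]
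The right sides are bounded, so the solution exists with $0<r<\infty$ for all $\tau\ge0$. The first equation gives $\tan(\theta/2)=e^{-2c_*\tau}\tan(\theta(0)/2)$, so $1-\cos\theta$ is integrable. Thus $\ln r$ is the sum of an increasing function and a convergent one. If its limit were finite, its derivative would tend to a positive number. Hence $r\to\infty$.

Since $dr/d\tau\le2Nr\psi(r)\le2N$, we have $r^2(1-\cos\theta)\to0$. Proposition \ref{prop:scalar}(3) now yields
\[ \frac{d\,r^2}{d\tau}\to\frac{N\pi c_{-1}}3,\qquad \frac{d\,r^{1+2/N}}{dt}\to\frac{(N+2)\pi c_{-1}}6 . \]
The first limit shows that $t=\int r^{2/N-1}d\tau\to\infty$, so the time change covers the whole trajectory. The two limits and $\ln(1/\theta)\sim2c_*\tau$ give the theorem.
\end{proof}

\section{Missing Proofs in Section \ref{sec:wide}}\label{app:wide}
Since $\chi_j(\x)+\chi_j(-\x)=1$, every integrable even function $F$ satisfies
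\begin{equation}\label{eq:half}
\E[\chi_jF]=\tfrac12\E F .
\end{equation}
For $S\subseteq\{1,\dots,m\}$ we write $\bu_S=\sum_{j\in S}\bu_j$, and likewise for other tuples. Let $S(\x)=\{j:\w_j^\top\x>0\}$, so that $\phi(\x)=\bu_{S(\x)}^\top\x$.

\begin{proof}[Proof of Proposition \ref{prop:grad}]
(1) We have $gy=y/2-h'(\phi)$, and $y\x$ is even almost surely. Apply \eqref{eq:half} and \eqref{eq:lin}.

(2) With $\Lambda=\sum_k\|\bu_k\|$, equation \eqref{eq:half} gives
\begin{equation}\label{eq:pos}
\bv^\top\G_j=\E[g\chi_j|s|]\ge\frac12\,\E\frac{|s|}{1+e^{\Lambda\|\x\|}}>0 .
\end{equation}
Given a unit vector $\be$, choose coordinates with $s=x_1$ and $\be$ in the first coordinate plane. Then $\be^\top\G_j\le\E[g\chi_jR]\le c_0$. Splitting according to whether $|s|>zR$ and using \eqref{eq:arc}, we also get
\[ \E[g\chi_jR]\le z^{-1}\bv^\top\G_j+c_0z\qquad(z>0). \]
Minimizing over $z$ proves the last inequality.

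(3) Let $\bu,\bu'$ lie in the convex set $\{\min_j\alpha_j\ge\alpha\}$. By (1),
\[ \|\G_j(\bu)-\G_j(\bu')\|\le\tfrac12\E\big[\|\x\|\one_{\{\chi_j\ne\chi_j'\}}\big]+\E\big[|h'(\phi)-h'(\phi')|\,\|\x\|\big], \]
where $\chi_j'$ and $\phi'$ belong to $\bu'$. The first term equals $\E\|\x\|\,\theta(\bu_j,\bu_j')/(2\pi)$, which is at most $C\|\bu-\bu'\|/\alpha$. For the second, differentiate $h'(\phi)$ along the segment $\bu^z=(1-z)\bu+z\bu'$. The derivative vanishes where no node is active, so the term is at most
\[ \sqrt m\,\|\bu-\bu'\|\int_0^1\sum_{S\ne\emptyset}\E\big[\|\x\|^2h''\big((\bu^z_S)^\top\x\big)\big]\,dz . \]
Since $\|\bu_S^z\|\ge\alpha$, Proposition \ref{prop:scalar}(2) bounds each expectation by $C/\alpha$. Using $h''\le1/4$ instead gives the local statement.
\end{proof}

Gradient flow solutions exist from every initialization. Indeed, $\G$ is bounded, so Euler polygons have a locally uniform subsequential limit. By \eqref{eq:pos}, each node of the limit vanishes at most once, and $\G$ is continuous at all other points of the limit curve.

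\begin{proof}[Proof of Lemma \ref{lem:comp}]
We have $\langle\G,\bu-2\lambda\V\rangle=\E[g\,(y\phi-2\lambda\nu|s|)]$. The integrand vanishes where $\nu=0$. Elsewhere $\nu\ge1/2$, and since $g=-\ell'(y\phi)$, convexity bounds the integrand by
\[ g\,(y\phi-\lambda|s|)\le\ell(\lambda|s|)-\ell(y\phi). \]
Thus $\langle\G,\bu-2\lambda\V\rangle\le\E\,\ell(\lambda|s|)-L^\circ$. Proposition \ref{prop:grad}(2) gives $\eta_+\|\G\|^2\le4c_0\eta_+\langle\G,\V\rangle$. With $\G$ evaluated at $\bu^-$, it follows that
\[ \frac12\frac d{dt}\|\bu-\bu^*\|^2=\langle\G,\bu^--\bu^*\rangle+(t-t^-)\|\G\|^2\le\E\,\ell(\lambda|s|)-L^\circ(\bu^-). \]
Integrate over $[0,T]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slice}]
Write $\x=\|\x\|(\omega+z\bv)/\sqrt{1+z^2}$, where $\omega$ is a unit vector orthogonal to $\bv$. The variables $\|\x\|$, $\omega$, $z$ are independent, $\omega$ is uniform, and $z$ has density proportional to $(1+z^2)^{-d/2}$. Put $F_\omega(z)=\phi(\omega+z\bv)$. Then $F_\omega$ is $\Lambda$-Lipschitz, $|\phi(\omega)|\le\Lambda$, and
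\[ \phi(\x)=\frac{\|\x\|F_\omega(z)}{\sqrt{1+z^2}},\qquad s=\frac{\|\x\|z}{\sqrt{1+z^2}} . \]

(1) For each $\omega$, on one side of $z=0$ we have $yF_\omega(z)\le-|\phi(\omega)|+\Lambda|z|$. On that side, $|z|\le1/\Lambda$ implies $y\phi(\x)\le\|\x\|$. Hence $L\ge\E\,\ell(\|\x\|)/(C\Lambda)$.

On the same side, $|z|<|\phi(\omega)|/(2\Lambda)$ implies $|z|<1/2$ and $y\phi(\x)\le-\|\x\|\,|\phi(\omega)|/3<0$. Such inputs have $\nu>0$, and $\ell(y\phi)\ge-y\phi$. Therefore
\begin{equation}\label{eq:equator}
\E\,\phi(\omega)^2\le C\Lambda L^\circ .
\end{equation}
The second claim follows because $\phi(\omega)-\phi(-\omega)=\sum_j\bp_j^\top\omega$.

(2) By \eqref{eq:equator} and Markov's inequality, there is $b=C_K$ such that $\Omega=\{\omega:|\phi(\omega)|\le b,\ |\phi(-\omega)|\le b\}$ has probability at least $1/2$. The event $\mathcal A=\{\omega\in\Omega,\ |z|\le1/\Lambda\}$ is invariant under $\x\mapsto-\x$, and on it $|\phi(\x)|\le(b+1)\|\x\|$. By \eqref{eq:half},
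\[ \bv^\top\G_j\ge\frac12\,\E\frac{|s|\one_{\mathcal A}}{1+e^{(b+1)\|\x\|}}\ge\frac1{C_K\Lambda^2}. \]

(3) For fixed $\omega$, the set $J_\omega=\{z:\nu(\omega+z\bv)=0\}$ is an intersection of half-lines, hence an interval. A node with $a_j=1$ is active for $z>K$, and a node with $a_j=-1$ is active for $z<-K$. Both signs occur, so $J_\omega\subseteq[-K,K]$. Also $P(\nu=0)\le C\,\E|J_\omega|$.

Suppose $J_\omega$ is nonempty, and take an endpoint of largest modulus. There $F_\omega$ vanishes. On the adjacent interval of length $1/\Lambda$ outside $J_\omega$, we therefore have
\[ |F_\omega|\le1,\qquad \nu\ge1/2,\qquad |J_\omega|/2\le|z|\le K+1 . \]
Integrating over these intervals gives
\[ \sum_j\bv^\top\G_j=\E[g\nu|s|]\ge\E\Big[\frac{\|\x\|}{1+e^{\|\x\|}}\Big]\frac{\E|J_\omega|}{C_K\Lambda}. \qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
We subtract from $\bp$ a tuple $\zeta$ of controlled norm that agrees with it on every activation pattern $S$ for which $\bp_S$ is not very large. The remaining patterns will contribute little.

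\emph{Step 1: a gap between scales.} Let $M_0=1$ and $M_{k+1}=M_k^3/\epsilon$, so that $M_k=\epsilon^{-(3^k-1)/2}$. Let $\one_S\in\{0,1\}^m$ be the indicator vector of $S$, and put
\[ U_k=\mathrm{span}\{\one_S:\|\bp_S\|\le M_k\}\subseteq\mathbb R^m . \]
These spaces are nested, so $U_k=U_{k+1}$ for some $k\le m$. Set $M=M_k\le\epsilon^{-\mu}$ and $M'=M_{k+1}$.

Let $Q$ be the matrix with columns $\bp_j$, let $\Pi$ be the orthogonal projection onto $U_k$, and let $\zeta_j$ be the columns of $Q\Pi$. Then $\zeta_S=Q\Pi\one_S$. The space $U_k$ has a basis of vectors $\one_{S'}$ with $\|Q\one_{S'}\|\le M$. There are finitely many independent families in $\{0,1\}^m$, so the coefficients of $\Pi\one_S$ in this basis are bounded in terms of $m$. Consequently, for some $C_m\ge1$ depending only on $m$,
\begin{equation}\label{eq:zeta}
\|\zeta_S\|\le C_mM\quad\text{for all }S,\qquad \zeta_S=\bp_S\quad\text{if }\|\bp_S\|\le M'.
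\end{equation}
The second property uses $U_{k+1}=U_k$. Hence
\begin{equation}\label{eq:split}
\langle\bp,\G\rangle=\langle\zeta,\G\rangle+\sum_{S:\|\bp_S\|>M'}\E\big[\one_{\{S(\x)=S\}}\,gy\,(\bp_S-\zeta_S)^\top\x\big],
\end{equation}
and the first term is at most $C\epsilon^{-\mu}\|\G\|$.

\emph{Step 2: the remaining patterns.} Fix $S$ in the sum, and note that it is nonempty. Put
\[ X=y\,\bp_S^\top\x,\qquad Y=\alpha_S|s|,\qquad W=\max\{1,C_mM\|\x\|\}. \]
On $\{S(\x)=S\}$ we have $y\phi=X+Y$. So the integrand is at most
\begin{equation}\label{eq:point}
\frac{\max\{X+W,0\}}{1+e^{X+Y}}\le2e^2\,W\exp\Big(-\frac{|X|+Y}{2W}\Big).
\end{equation}
To verify \eqref{eq:point}, we may assume $X\ge-W$, so that $X\ge|X|-2W$. Now use $X+W\le2We^{|X|/(2W)}$, together with $(1+e^z)^{-1}\le e^{-z/W}$, which holds for all real $z$ because $W\ge1$.

Since $\bp_S\perp\bv$, we can choose coordinates in which $Y\ge\alpha|x_1|$ and $|X|\ge M'|x_2|$. Bound the right side of \eqref{eq:point} by the sum of its values at $W=1$ and at $W=C_mM\|\x\|$. By Proposition \ref{prop:scalar}(3), the first has expectation at most $C/(\alpha M')$. By the same proposition applied to $\overline\x$, the second has expectation at most
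\[ CM\,\E\|\x\|\;\E\exp\Big(-\frac{\alpha|\overline x_1|+M'|\overline x_2|}{2C_mM}\Big)\le\frac{CM^3}{\alpha M'} . \]
Both are at most $C\epsilon/\alpha$. There are fewer than $2^m$ terms, which proves the general claim.

\emph{Step 3: the collinear case.} Repeat Step 1 with $M_k=C_m^k/\epsilon$, so that $M\le C/\epsilon$. For $S$ in the sum in \eqref{eq:split}, the vector $\zeta_S$ is parallel to $\bp_S$, and $\|\zeta_S\|\le M'<\|\bp_S\|$ by \eqref{eq:zeta}. Thus $\bp_S-\zeta_S=z\bp_S$ with $0\le z\le2$. The integrand is then at most $2\max\{X,0\}e^{-X-Y}\le2e^{-(|X|+Y)/2}$, whose expectation is at most $C/(\alpha M')\le C\epsilon/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
\emph{Step 1: every node grows.} Let $T\ge b_0^3$ and take $\lambda=T^{1/3}$ in Lemma \ref{lem:comp}. Since $\E\,\ell(\lambda|s|)\le\E e^{-\lambda|s|}\le c_{-1}/\lambda$, we obtain
\begin{equation}\label{eq:upper}
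\sup_{t\le T}\sum_j\|\bu_j(t)\|\le\Lambda:=CT^{1/3},\qquad \int_0^TL^\circ(\bu^-)\,dt\le CT^{2/3}.
\end{equation}
So $L^\circ(\bu^-)\le C/\Lambda$ on at least half of $[0,T]$. At those times $\dot\alpha_j\ge T^{-2/3}/C$ by Lemma \ref{lem:slice}(2), and at the other times $\dot\alpha_j>0$. Hence $\alpha_j(T)\ge T^{1/3}/C-b_0$. For $T_1$ a sufficiently large multiple of $b_0^3$, this gives
\begin{equation}\label{eq:lower}
\alpha_j(t)\ge t^{1/3}/C\qquad\text{for all }j\text{ and all }t\ge T_1 .
\end{equation}

\emph{Step 2: the loss.} For $t\ge2T_1$ we have $t^-\ge t/2$. Proposition \ref{prop:grad}(3) and \eqref{eq:lower} give
\[ \|\G(\bu)-\G(\bu^-)\|\le C\eta_+t^{-1/3}\|\G(\bu^-)\| . \]
After enlarging the multiple in $T_1$, the factor on the right is at most $1/2$. The loss is continuously differentiable with gradient $-\G$ where no node vanishes, so
\begin{equation}\label{eq:descent}
\frac d{dt}L(\bu(t))=-\langle\G(\bu),\G(\bu^-)\rangle\le-\tfrac12\|\G(\bu^-)\|^2\qquad(t\ge2T_1).
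\end{equation}
Let $T\ge T_0:=8T_1$. By \eqref{eq:upper} and \eqref{eq:lower}, Lemma \ref{lem:slice}(3) applies to $\bu^-$ throughout $[T/2,T]$ with $K=C$. Since $L=L^\circ+P(\nu=0)\ln2$ and $L$ is non-increasing after $2T_1$,
\[ \frac T2L(\bu(T))\le\int_{T/2}^TL(\bu^-)\,dt\le CT^{2/3}+C\Lambda\sum_j\big(\alpha_j(T)-\alpha_j(T/2)\big)\le CT^{2/3}. \]
Together with the lower bound in Lemma \ref{lem:slice}(1), this proves part 1. The same lemma now gives $\|\sum_j\bp_j\|\le C$, which proves part 2.

\emph{Step 3: the angles.} For $t\ge T_0$, \eqref{eq:descent} and the Cauchy--Schwarz inequality give
\[ \int_t^{2t}\|\G(\bu^-)\|\le\sqrt{2tL(\bu(t))}\le Ct^{1/3}. \]
Summing over dyadic intervals yields $\int_{T_0}^T\|\G(\bu^-)\|\le CT^{1/3}$. Also $\eta_+\int_{T_0}^\infty\|\G(\bu^-)\|^2\le C\eta_+T_0^{-1/3}\le C$. Now integrate
\[ \frac12\frac d{dt}\|\bp\|^2\le\langle\bp^-,\G(\bu^-)\rangle+\eta_+\|\G(\bu^-)\|^2 \]
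over $[T_0,T]$, using Lemma \ref{lem:drift} with $\alpha=t^{1/3}/C$ and a fixed $\epsilon$. Since $\|\bp(T_0)\|\le Cb_0$,
\[ \|\bp(T)\|^2\le C\big(b_0^2+\epsilon^{-\mu}T^{1/3}+\epsilon T^{2/3}\big). \]
Choose $\epsilon=T^{-1/(3(\mu+1))}$. Then
\[ \theta_j(T)\le\frac{\|\bp_j(T)\|}{\alpha_j(T)}\le C\big(b_0T^{-1/3}+T^{-1/(6(\mu+1))}\big). \]
The two values of $\mu$ give the two values of $\gamma$.
\end{proof}

\section{Missing Proofs in Section \ref{sec:two}}\label{app:two}
Put $A=\bu_1^\top\x$ and $B=\bu_2^\top\x$. Then $\phi=\max\{A,0\}+\min\{B,0\}$. The first node is active on $\{A>0\}$ and the second on $\{B<0\}$. Each of the sectors $\{A>0>B\}$ and $\{A<0<B\}$ has probability $\beta/(2\pi)$.

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Apply Proposition \ref{prop:grad}(1), and substitute $\x\mapsto-\x$ on $\{A,B<0\}$. This gives
\begin{align*}
\G_1&=c_*\bv-\E[h'(A)\one_{\{A,B>0\}}\x]-\E[h'(A+B)\one_{\{A>0>B\}}\x],\\
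\G_2&=c_*\bv-\E[h'(B)\one_{\{A,B>0\}}\x]-\E[h'(A+B)\one_{\{A>0>B\}}\x].
\end{align*}

(1) Subtracting, we get $\G_1-\G_2=-H\bq$ with
\[ H=\E[k\,\one_{\{A,B>0\}}\x\x^\top],\qquad k=\int_0^1h''\big(zA+(1-z)B\big)\,dz . \]
For $A,B>0$, both $k$ and $|h'(A)-h'(B)|$ are at most $e^{-A}+e^{-B}$. Proposition \ref{prop:scalar}(2) gives the bound on $\|H\|+\|H\bq\|$. Next, $k\le\int_0^1h''(zA)\,dz\le1/(2A)$, and likewise $k\le1/(2B)$. So for $i=1,2$,
\[ \|H\|\le\E\Big[\|\x\|^2\min\Big\{\frac14,\frac1{2\|\bu_i\||x_1|}\Big\}\Big], \]
which tends to $0$ as $\|\bu_i\|\to\infty$ by dominated convergence.

(2) By \eqref{eq:lin} and \eqref{eq:half}, $\E[h'(A)\one_{\{A>0\}}\x]=(c_*-\psi(r))\overline\bu_1$. Therefore
\[ \mathcal E_1=\E\big[(h'(A)-h'(A+B))\one_{\{A>0>B\}}\x\big]. \]
On this sector, $|h'(A)-h'(A+B)|\le|B|/4\le\|\bu_2\|\beta\|\x\|/4$. The sector has probability $\beta/(2\pi)$ and is independent of $\|\x\|$, which gives the bound. The same argument applies to $\mathcal E_2=\E[(h'(B)-h'(A+B))\one_{\{A>0>B\}}\x]$.

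(3) Here $\beta\le1$. Choose coordinates with $\bu_1=r\be_1$ and $\bu_2=\|\bu_2\|(\be_1\cos\beta+\be_2\sin\beta)$. The sector $\{0<x_1<x_2/r\}$ has probability at least $1/(8r)$ and is independent of $R$. On it, $x_2\ge R/\sqrt2$ and $0<A,B\le2K^2R$. Moreover,
\[ B-A=\|\bu_2\|x_2\sin\beta-(\be_1^\top\bq)x_1\ge x_2\big(\|\bu_2\|\sin\beta-\|\bq\|/r\big). \]
Since $\bq^\top H\bq=\E[k\,\one_{\{A,B>0\}}(A-B)^2]$, we obtain
\[ \bq^\top H\bq\ge\frac{\E[R^2h''(2K^2R)]}{16r}\,\max\big\{\|\bu_2\|\sin\beta-\|\bq\|/r,\,0\big\}^2 . \]
The claim follows from $\|\bu_2\|\sin\beta\ge r\beta/(2K)$.
\end{proof}

We record a consequence of part 1. With $H=H(\bu^-)$,
\[ \frac12\frac d{dt}\|\bq\|^2=-(\bq^-)^\top H\bq^-+(t-t^-)\|H\bq^-\|^2 . \]
Since $\|H\bq^-\|^2\le\|H\|(\bq^-)^\top H\bq^-$, this gives
\begin{equation}\label{eq:diss}
\frac d{dt}\|\bq\|^2\le-(\bq^-)^\top H\bq^-\qquad\text{whenever }\eta_+\|H\|\le\tfrac12 .
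\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:contract}]
In this proof $C$ may depend on $K$, but not on the threshold $C_K$ in the hypothesis. The $\alpha_i$ increase, so both norms stay above $C_K(1+\eta_+)$. If $C_K$ is large, then $r\ge K$, and \eqref{eq:diss} holds on $[t_0,\infty)$ by Lemma \ref{lem:pair}(1). Thus $\|\bq\|\le\Delta$ and $\int_{t_0}^\infty(\bq^-)^\top H\bq^-\le\Delta^2$. Lemma \ref{lem:pair}(3) and the Cauchy--Schwarz inequality give, with $\beta^-=\beta(t^-)$,
\begin{equation}\label{eq:intbeta}
\int_{t_0}^t\beta^-\le C\Delta\sqrt{\tau(t)}+C\Delta\int_{t_0}^tr^{-2}.
\end{equation}
Both $\theta_i$ are acute and $\beta\le\theta_1+\theta_2$, so $\beta^-\le C\|\bp^-\|/r$. Hence
\begin{equation}\label{eq:err}
\|\mathcal E_i(\bu^-)\|\le C\beta^-\|\bp^-\|\le C\|\bp^-\|/r .
\end{equation}
Projecting Lemma \ref{lem:pair}(2) onto $\bv^\perp$ gives
\[ \dot\bp_i=-\frac{c_*-\psi(\|\bu_i^-\|)}{\|\bu_i^-\|}\,\bp_i^-+(I-\bv\bv^\top)\mathcal E_i(\bu^-). \]
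In particular $\|\dot\bp\|\le C\|\bp^-\|/r$, and for large $C_K$,
\[ \|\bp-\bp^-\|\le C\eta_+\|\bp^-\|/r\le\tfrac12\|\bp^-\| . \]
So $\bp$ either vanishes identically on $[t_0,\infty)$ or has no zero there. For gradient descent this follows from the last display, and for gradient flow from Gr\"onwall's inequality.

Finally, $|\|\bu_i^-\|-r|\le\Delta$ and $\psi(z)\le1/z$, so the coefficient of $\bp_i^-$ differs from $-c_*/r$ by at most $C(1+\Delta)/r^2$. Replacing $\bp^-$ by $\bp$, we get
\[ \Big|\frac d{dt}\ln\|\bp\|+\frac{c_*}r\Big|\le C\beta^-+\frac{C(1+\Delta+\eta_+)}{r^2}. \]
Integrate and use \eqref{eq:intbeta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
\emph{Step 1: $\bq$ is bounded.} Each $\alpha_i$ is strictly increasing, so after a finite time no node vanishes. Since $\max_i\|\bu_i\|\ge\|\bq\|/2$, Lemma \ref{lem:pair}(1) provides $\Delta_0$ such that $\|\bq^-\|\ge\Delta_0$ implies $\eta_+\|H(\bu^-)\|\le1/2$. Also $\|\bq-\bq^-\|\le2c_0\eta_+$. By \eqref{eq:diss}, after that finite time $\|\bq\|$ cannot increase while it exceeds $\Delta_0+2c_0\eta_+$. So $\Delta_1=\sup_t\|\bq(t)\|$ is finite.

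\emph{Step 2: both $\alpha_i$ diverge.} We have $|\phi-A|\le|A-B|\le\Delta_1\|\x\|$ and $yA=\alpha_1|s|+y\bp_1^\top\x$. Given $s$ and $\|\x\|$, the last term is non-positive with probability at least $1/2$. With \eqref{eq:half}, this gives
\[ \bv^\top\G_1\ge\frac12\,\E\frac{|s|}{1+e^{yA+\Delta_1\|\x\|}}\ge\frac14\,\E\frac{|s|}{1+e^{\alpha_1|s|+\Delta_1\|\x\|}} . \]
If $\alpha_1$ were bounded above, its derivative would be bounded below by a positive number, which is impossible. Thus $\alpha_1\to\infty$. By Step 1 it follows that $\alpha_2\to\infty$, $\|\bu_2\|/\|\bu_1\|\to1$, $\beta\to0$, and $\|\bu_1\|\sin\beta\le\Delta_1$.

\emph{Step 3: the rate in terms of $\tau$.} Lemma \ref{lem:contract} now applies for some $K$ and a large update time $t_0$. Lemma \ref{lem:comp} with $\lambda=0$ gives $r=O(\sqrt t)$, so $\sqrt t=O(\tau)$. Since $r\to\infty$, we have $\int r^{-2}=o(\tau)$. Hence either $\bp$ eventually vanishes, or $\ln\|\bp\|\sim-c_*\tau$. In the second case, $\vartheta=\Theta(\|\bp\|/r)$ and $\ln r=o(\tau)$ give $\ln(1/\vartheta)\sim c_*\tau$. In both cases $\|\bp\|$ decays faster than any power of $t$.

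\emph{Step 4: the norm.} Lemma \ref{lem:pair}(2) and \eqref{eq:err} give $\dot\alpha_1=\psi(r)+O(\|\bp^-\|)$. As $1/\psi(r)=O(r^2)=O(t)$, we get $\dot\alpha_1\sim\psi(r)$. For large $t$ we have $|r-\alpha_1|\le b$ with a constant $b$. Let $\Psi(a)=\int_1^adz/\psi(z)$, which is the inverse function of $\rho$. Since $\psi$ decreases,
\[ \frac d{dt}\Psi(\alpha_1+b)\ge1-o(1),\qquad \frac d{dt}\Psi(\alpha_1-b)\le1+o(1). \]
Therefore $\rho(t-o(t))-b\le\alpha_1(t)\le\rho(t+o(t))+b$. The function $\rho$ is positive, increasing, concave and unbounded, so $\rho(t+o(t))\sim\rho(t)$. We conclude that $r\sim\|\bu_i\|\sim\rho$ and $c_*\tau\sim I$. Finally, $\frac d{dt}\rho^2=2\rho\psi(\rho)\to0$, so $\rho=o(\sqrt t)$ and $I/\sqrt t\to\infty$. This proves part 1.

\emph{Step 5: part 2.} Proposition \ref{prop:scalar}(3) gives $\rho^3\sim\pi c_{-1}t/4$, and the formula for $I$ follows.

For the uniform bound, note that $\phi=0$ on $\{A<0<B\}$, so $\beta\le CL$. By Theorem \ref{thm:wide}(1), condition \eqref{eq:K} holds for all $t\ge Cb_0^3$, with $K$ depending only on $\mathcal D$. So Lemma \ref{lem:contract} applies at an update time $t_0\in[C_1b_0^3,2C_1b_0^3]$, for a large $C_1=C_1(\mathcal D)$. By Theorem \ref{thm:wide}(1), we have $1+\Delta+\eta_+\le Ct_0^{1/3}$, and for $t\ge2t_0$,
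\[ t^{2/3}/C\le\tau(t)\le Ct^{2/3},\qquad \int_{t_0}^tr^{-2}\le Ct^{1/3},\qquad \|\bp(t_0)\|\le C\min_i\alpha_i(t). \]
Consequently
\[ \vartheta(t)\le\frac{\|\bp(t)\|}{\min_i\alpha_i(t)}\le C\exp\big(-t^{2/3}/C+Ct_0^{1/3}t^{1/3}\big). \]
This gives the claim once $t$ exceeds a sufficiently large multiple of $t_0$.
\end{proof}

\section{Missing Proofs in Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
In each example no node vanishes on the time interval considered, so the flow is unique by Proposition \ref{prop:grad}(3). Let $\be$ be a unit vector orthogonal to $\bv$.

(1) Relabel the nodes so that $a_1=a_2$. Take $\bu_1(0)=\bv+\be$, $\bu_2(0)=\bv-\be$, and $\bu_j(0)=\bv$ for $j\ge3$. The flow and the initial point are invariant under orthogonal maps fixing $\bv$ and $\be$. They are also invariant under negating all $\bp_j$ and then exchanging the first two nodes. Hence $\alpha_1=\alpha_2$, $\bp_1=-\bp_2=b(t)\be$, and $\bp_j=\mathbf 0$ for $j\ge3$. By Theorem \ref{thm:wide}(1) and $1\le\alpha_j\le1+c_0t$, every $\alpha_j$ is within a factor $C$ of $(1+t)^{1/3}$ for all $t\ge0$.

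Proposition \ref{prop:grad}(1) gives $2\dot b=-\E[h'(\phi)(\chi_1-\chi_2)\be^\top\x]$. The event $\{\chi_1\ne\chi_2\}$ is independent of $\|\x\|$ and has probability at most $|b|/\alpha_1$. On it $\alpha_1|s|\le|b|\|\x\|$, so $|h'(\phi)|\le|\phi|/4\le C|b|\|\x\|$. Therefore $|\dot b|\le Cb^2(1+t)^{-1/3}$. With $b(0)=1$, this yields $b(t)\ge(1+t)^{-2/3}/C$. Thus $\tan\theta_1=b/\alpha_1\ge1/(C(1+t))$.

(2) Pair each positive node with a negative one. Whenever the two nodes of every pair have the same $\bu_j$, the function $\phi$ is linear. Then $h'(\phi)\x$ is even, so by Proposition \ref{prop:grad}(1) and \eqref{eq:half} all $\G_j$ are equal. The set of such configurations is therefore invariant, and on it all differences $\bu_j-\bu_k$ are constant. Start one pair at $\bv+\be$ and the others at $\bv$. Then $\max_j\|\bp_j\|\ge1/2$ at all times. By Theorem \ref{thm:wide}, $\sum_j\bp_j$ is bounded, and hence so is each $\bp_j$. Since $\alpha_j=\Theta(t^{1/3})$, the claim follows.

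(3) Here $\alpha_1(0)=2\lambda$, $\alpha_2(0)=-\lambda$ and $\bp(0)=\mathbf 0$. While $\alpha_2<0$, the nodes stay on $\mathbb R\bv$ and both are active on $\{s>0\}$. So $\dot\alpha_1=\dot\alpha_2=\psi(\alpha_1+\alpha_2)\le\psi(\lambda)\le C/\lambda^2$, and $\alpha_2$ stays negative up to time $\lambda^3/C$.

(4) Here $\bu_1(0)=\lambda(1,1)^\top$ and $\bu_2(0)=\lambda(1,2)^\top$. Let $T=\lambda^{3/2}$. Both $\alpha_i$ stay at least $\lambda$, so $\|\dot\bq\|\le C/\lambda$ by Lemma \ref{lem:pair}(1). Thus $\|\bp_1-\bp_2\|\ge\lambda-C\sqrt\lambda$ on $[0,T]$.

Lemma \ref{lem:comp}, with this $\lambda$, gives $\|\bu\|\le C\lambda$ on $[0,T]$ and $\int_0^TL^\circ\le C\lambda^2$. So $L^\circ\le C\sqrt\lambda$ at some $t\in[T/2,T]$. At that time $\|\bp_1+\bp_2\|\le C\lambda^{3/4}$ by Lemma \ref{lem:slice}(1). For large $\lambda$ it follows that $\|\bp_i\|\ge\lambda/3$ for $i=1,2$, and hence $\sin\theta_i\ge1/C$.
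\end{proof}

\end{document}
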